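# The Asymptotically Exact Uncoded-Placement Rate of Combinatorial Multi-Access Coded Caching with Private Caches in Two Regimes of Large Access Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the combinatorial multi-access plus private (CMAP) network of Singh, Mahesh and Rajan, each of $K=\binom{\Lambda}{r}$ users has a private cache and reads its own set of $r$ out of $\Lambda$ access caches. Suppose that there are at least $K$ files and that placement is uncoded. Let the access and private caches have room for $t$ and $t_p\ge1$ copies of the library, respectively, with $t$ a positive integer. We prove a lower bound on the worst-case rate for every such placement and every delivery, and we construct two linear schemes.

Let $r\to\infty$, with each user seeing a vanishing fraction of the library, and put $\rho=t_p^{-1/r}$. The bounds then meet at
$$(1+o(1))\,\frac{K}{t_p}\,(1-\rho)^t$$
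in two regimes. In the first, $t$ is fixed and $t_p$ is superpolynomial in $r$. In the second, $t\rho^2\to0$ and $t\rho=o(r/\ln r)$. This last range cannot be enlarged by more than a logarithmic factor. The schemes need very large files.

**Index Terms**—Coded caching, combinatorial multi-access network, private caches, index coding, shuffle algebra.

## I. Introduction

Coded caching, due to Maddah-Ali and Niesen (MAN) [1], fills caches before the demands are known so that a later broadcast can serve many users at once. Its cost is the *rate*, the length of the broadcast in files. When every user has one dedicated cache, the optimal rate under uncoded placement is known [2], [3].

In multi-access networks [4], each user reads several shared caches. Muralidhar, Katyal and Rajan [5] studied the network with one user for every $r$-subset of $\Lambda$ caches. They achieved the rate $\binom{\Lambda}{t+r}/\binom{\Lambda}{t}$ when the caches together hold $t$ copies of the library. Brunero and Elia [6] proved this optimal under uncoded placement. Namboodiri and Rajan [7] improved it with coded placement and came within a factor 21 of the optimum for $r=2$.

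Singh, Mahesh and Rajan [8] added a private cache at every user, obtaining the CMAP network. Let these caches together hold $t_p$ copies of the library. The paper [8] gives general bounds, a scheme for $t_p=1$, and a study of $\Lambda=4$. Its sequel [9] gives a scheme for larger $t_p$ when $\Lambda<t+r+r/t_p$. These bounds leave a wide gap. For fixed $r\ge2$, $t\ge1$ and $t_p$, the two placement-independent lower bounds of [8] are $O(\Lambda)$, while its upper bounds have order $\Lambda^r$.

The private caches alone give a rate of about $K/t_p$. We ask how much further the access caches can reduce it. For large $r$, in the two regimes stated in the abstract, each copy of the library in the access caches multiplies the optimal rate by $1-t_p^{-1/r}$. For example, when $t_p=2^r$ and $t$ is fixed, each copy halves it.

### A. Our Contributions

All results assume uncoded placement, at least $K$ files, integer $t\ge1$, and $t_p\ge1$.

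- We prove a lower bound for arbitrary, possibly nonlinear, delivery (Theorem 1).
- We give two schemes that need no relation such as the one in [9] between $\Lambda$, $r$ and $t_p$ (Theorems 2 and 3).
- Under either of two conditions, the bounds agree as $r\to\infty$, up to a factor $1+o(1)$ and one additive file (Theorem 4). The formula in the abstract follows (Corollary 1).
- In the first regime of that formula, the placement of [8] is asymptotically optimal when used with our delivery (Remark 1).

The lower bound uses the averaging of acyclic sets from [2], [3]. The idea of examining the users of a subset of the access caches appears in [6], [7]. A similar random-order count gives the rate bound for codes with availability in [14], where the exponent $1/r$ also occurs. The schemes combine the MAN scheme with classical facts about shuffles [12], syndrome coding [13], and the transmissions of [5].

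*Organization of the paper:* Section II gives the model and the tools. Section III states the results and proves the lower bound. Section IV constructs the schemes, and Section V compares the bounds numerically. Section VI proves asymptotic optimality, and Section VII concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $a\sim b$ if $a/b\to1$. For real $\ell\ge r-1$, we set $\binom{\ell}{r}=\ell(\ell-1)\cdots(\ell-r+1)/r!$. For integers $0\le n<k$, we set $\binom nk=0$. All vector spaces are over $\mathbb F_2$.

## II. System Model and Preliminaries

### A. System Model

A server holds $N$ files of $B$ bits each. There are $\Lambda$ access caches, each of size $M_a$ files. The users are the $K=\binom{\Lambda}{r}\le N$ subsets $U\subseteq[\Lambda]$ of size $r$. User $U$ reads the access caches in $U$ and a private cache of size $M_p$ files.

1. *Placement phase:* Every cache stores a subset of the library bits.
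2. *Delivery phase:* Every user requests a file, and the requests are public. The server broadcasts at most $RB$ bits. Each user must recover its file from the broadcast and the caches it reads.

Let $R^*_{UC}$ be the infimum of the rates $R$ that serve all demands, over all file sizes, placements and deliveries. Put
$$t=\frac{\Lambda M_a}{N},\qquad t_p=\frac{KM_p}{N},\qquad \alpha=\frac t\Lambda,\qquad K_i=\binom{\Lambda-i}{r},\qquad p=\frac{t_p}{K_t}.$$
Throughout, $t$ is an integer with $1\le t\le\Lambda-r$, and $t_p$ is real with $1\le t_p\le K_t$. A bit stored in $t$ access caches is missed by $K_t$ users, and a fraction $p$ of them can store it privately.

### B. MAN Scheme

We use the MAN scheme with the subfile sizes of [10]. A *block* is the same segment taken from all $N$ files. Fix a rational $\gamma\in(0,1)$. Split each segment into parts indexed by the sets $Q$ of users, with relative sizes $\gamma^{|Q|}(1-\gamma)^{K-|Q|}$. Part $Q$ is stored privately by the users in $Q$, so each user stores a fraction $\gamma$.

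For every nonempty $Q$, the server sums, over $U\in Q$, part $Q\setminus\{U\}$ of the file requested by $U$. These sums have total length at most $(1-\gamma)/\gamma$ segments. User $U$ needs only the sums with $U\in Q$, which have total length $1-\gamma$ segments.

**Definition 1.** An *$r$-problem* consists of a vector $Y\in\mathbb F_2^y$ and a linear map $\psi_U:\mathbb F_2^y\to\mathbb F_2^f$ for every $r$-subset $U$ of $[\Lambda]$. Receiver $U$ wants $\psi_UY$. The *load* of the problem is $y/f$.

The MAN sums of one block thus form an $r$-problem of load at most $1/\gamma$. Different blocks give *copies* of this problem, with the same maps and different vectors.

### C. Index Coding Preliminaries

Let users $U_1,\dots,U_m$ request distinct files. Let $\mathcal C_j$ be the set of bits requested by $U_j$ that none of $U_1,\dots,U_j$ can read from a cache. The acyclic bound [11], [2] states that
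$$RB\ge\sum_{j=1}^m|\mathcal C_j|.\tag{1}$$
Indeed, once all other library bits are fixed, the broadcast determines $\mathcal C_1,\mathcal C_2,\dots$ in turn.

### D. Shuffle Algebra Preliminaries

Consider the vector space whose basis is the set of words over a finite alphabet. The *shuffle product* $u*v$ of two words is the sum of all their interleavings. It is commutative and associative, and the empty word $1$ is its unit [12].

For a letter $\sigma$, let $\partial_\sigma$ delete the last letter of a word ending in $\sigma$ and send every other word to $0$. The last letter of an interleaving comes from one of the two factors, so
$$\partial_\sigma(u*v)=(\partial_\sigma u)*v+u*(\partial_\sigma v).\tag{2}$$
A linear map satisfying (2) is a *derivation*. The commutator of two derivations is a derivation. For a word $w=\sigma_1\cdots\sigma_n$, the map $\partial_w=\partial_{\sigma_1}\cdots\partial_{\sigma_n}$ deletes the suffix $w$, and gives $0$ if there is no such suffix.

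Fix $L\ge1$, and let $\mathcal A$ be the subalgebra generated by the words of length at most $L$. By (2), it is closed under every $\partial_\sigma$. For a nonempty word $w$ we have $w*w=0$, because exchanging the two copies pairs up the interleavings. Hence $\mathcal A$ has finite dimension. It is the direct sum of its components $\mathcal A_\nu$, where the *content* $\nu$ of a word is its multiset of letters.

## III. Main Results

We begin with the lower bound.

**Theorem 1 (Lower bound).** For every integer $\ell$ with $r\le\ell\le\Lambda$,
$$R^*_{UC}\ \ge\ \frac{\binom{\Lambda-t}{\ell}}{\binom{\Lambda}{\ell}}\cdot\frac{K_t}{t_p+K/\binom{\ell}{r}}\ -\ 1 .$$

*Proof.* Fix a scheme of rate $R$. Choose distinct demands uniformly at random. Independently, choose a uniform $\ell$-subset $T\subseteq[\Lambda]$ and list the $m=\binom\ell r$ users contained in $T$ in a uniform order. For a library bit $b$, let $n(b)$ be the length of the longest initial part of the list in which no user can read $b$. Averaging (1) gives $R\ge\mathbb E\,n(b)$, where $b$ is uniform and independent of the list.

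Suppose that $b$ lies in $i$ access caches and $j$ private caches. The set $T$ avoids these $i$ caches with probability $q_i=\binom{\Lambda-i}{\ell}/\binom{\Lambda}{\ell}$. If $q_i>0$, condition on this event, and let $h$ be the number of listed users that store $b$ privately. Then $\mathbb E h\le mj/K_i$. Given $h$, the mean of $n(b)$ is $\frac{m-h}{h+1}\ge\frac{m}{h+1}-1$. Jensen's inequality gives
$$\mathbb E[n(b)\mid b]\ \ge\ \frac{q_iK_i}{j+K/m}-1,$$
where we used $K_i\le K$. This also holds when $q_i=0$.

The memory constraints give $\mathbb E i\le t$ and $\mathbb E j\le t_p$. By the Cauchy–Schwarz inequality,
$$R+1\ \ge\ \frac{\big(\mathbb E\sqrt{q_iK_i}\big)^2}{t_p+K/m}.$$
The sequence $\sqrt{q_iK_i}$ is nonincreasing. If it is also convex, then $\mathbb E\sqrt{q_iK_i}\ge\sqrt{q_tK_t}$ and the theorem follows.

It remains to show that $g(y)=\sqrt{\binom y\ell\binom yr}$ is convex on the nonnegative integers. It vanishes for $y<\ell$, and
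$$\frac{g(\ell+1)}{g(\ell)}=\frac{\ell+1}{\sqrt{\ell+1-r}}\ge\frac{\ell+1}{\sqrt\ell}\ge2 .$$
So it suffices to prove convexity for real $y\ge\ell$. There $g$ is a positive multiple of $\prod_{a=0}^{\ell-1}(y-a)^{e_a}$, with $e_0=1$ and all $e_a\ge\frac12$. Put $v_a=1/(y-a)$ and $V=\sum_a e_av_a$. Since $v_a\ge v_{\ell-1}/(\ell-a)$,
$$V\ \ge\ v_{\ell-1}\Big(\frac1\ell+\frac12\sum_{a=1}^{\ell-1}\frac1a\Big)\ \ge\ v_{\ell-1}.$$
The bracket is at least 1 because it equals 1 at $\ell=1$ and is nondecreasing in $\ell$. Therefore $g''/g=V^2-\sum_a e_av_a^2\ge V(V-v_{\ell-1})\ge0$. ∎

The next two theorems give achievable rates.

**Theorem 2 (First scheme).** Let $\ell\in[r-1,\Lambda]$ be real, and put $\eta=(1-\ell/\Lambda)^t$. Then
$$R^*_{UC}\ \le\ (1-p)\left[\frac{\eta}{p}+(1-\eta)\binom{\ell}{r}\right].$$

*Proof.* See Section IV-B. ∎

**Theorem 3 (Second scheme).** Let $\ell>0$ be real and let $n$ be a positive integer with $1\le n\alpha\ell\le r$. Then
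$$R^*_{UC}\ \le\ \big(e^3n\sqrt r\big)^{1/n}\,e^{-\alpha\ell}\left[\frac{N}{M_p}+\frac{\ell^r}{(r-1)!}\right].$$

*Proof.* See Section IV-C. ∎

To compare the bounds, let $\ell_0\in[r,\Lambda-t]$ be the real number with $\binom{\ell_0}{r}=1/p$. Thus $\ell_0$ access caches serve $1/p$ users among themselves. Define
$$R_0=\frac1p\Big(1-\frac{\ell_0}{\Lambda}\Big)^t,\qquad x=t\ln\frac{\Lambda}{\Lambda-\ell_0},\qquad \xi=\frac{t\ell_0}{\Lambda-\ell_0}.$$
Then $R_0=e^{-x}/p$ and $\alpha\ell_0\le x\le\xi$.

**Theorem 4 (Asymptotic optimality).** Consider a sequence of CMAP systems with $r\to\infty$ that satisfies one of the following:

- (i) $\xi(1+x)=o(r)$;
- (ii) $rt=o(\Lambda)$, $t\ell_0^2=o(\Lambda^2)$ and $x=o(r/\ln r)$.

Then
$$(1-o(1))R_0-1\ \le\ R^*_{UC}\ \le\ (1+o(1))R_0 .$$

Condition (i) allows $r$ to be proportional to $\Lambda$. When each user sees little of the library, the answer has a closed form.

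**Corollary 1.** Let $r\to\infty$ and $rM_a+M_p=o(N)$, and put $\rho=t_p^{-1/r}$. Suppose that one of the following holds:

- (a) $t$ is fixed and $\ln t_p/\ln r\to\infty$;
- (b) $t\rho^2\to0$ and $t\rho=o(r/\ln r)$.

Then
$$R^*_{UC}\ \sim\ \frac K{t_p}\,(1-\rho)^t.\tag{3}$$

*Proof.* Theorem 4 and Corollary 1 are proved in Section VI. ∎

## IV. Achievability Schemes

Both schemes compress the MAN sums with the help of the access caches. The bounds are continuous in their real parameters, and $R^*_{UC}$ is nonincreasing in $M_p$. We may therefore take these parameters rational, with $p<1$, and take $\ell>r-1$ in Theorem 2. An example shows the decoding rule.

**Example 1.** Let $r=2$ and use the alphabet $[\Lambda]$. Suppose that user $\{i,j\}$ wants two elements $P_{ij},P_{ji}\in\mathcal A$, and put $X=\sum_{i\ne j}ij*P_{ij}$. By (2),
$$\partial_1\partial_2X=P_{12}+\sum_{i\ne2}i*\partial_1P_{i2}+\sum_{i\ne1}i*\partial_2P_{i1}+\sum_{i\ne j}ij*\partial_1\partial_2P_{ij}.$$
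If user $\{1,2\}$ knows every $\partial_1P_{ij}$ and $\partial_2P_{ij}$, it recovers $P_{12}$. From $\partial_2\partial_1X$ it also recovers $P_{21}$. For general $r$, one sum carries $r!$ pieces for each user. The schemes below supply the required derivatives from uncoded caches and a short broadcast.

### A. A Common Encoder

Give each letter $\sigma$ a positive rational weight $z_\sigma$. The weight $z_w$ of a word is the product of the weights of its letters. It depends only on the content $\nu$, so we also write it as $z_\nu$. Put $Z=\sum_\nu z_\nu\dim\mathcal A_\nu$.

Let $\mathcal E(c)$ be the space of functions $[0,1)\to\mathcal A$ whose $\mathcal A_\nu$-component is constant on each of $cz_\nu$ equal subintervals, for every $\nu$. Its dimension is $cZ$. Only finitely many such counts of subintervals will occur, all rational multiples of $c$, and we choose $c$ so that they are integers. Acting pointwise, we obtain maps
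$$\partial_\sigma:\mathcal E(c)\to\mathcal E(cz_\sigma),\qquad w*:\mathcal E(cz_w)\to\mathcal E(c).\tag{4}$$

After fixing a basis of $\mathcal E(c)$, we can regard $cZ$ copies of an $r$-problem as one element $G\in\mathcal E(c)^y$. Receiver $U$ then wants $\psi_UG\in\mathcal E(c)^f$.

Assign to the receivers disjoint sets $\mathcal W_U$ of words of length at most $L$, each set having total weight $\mu$. Let $\mathcal W$ be their union. Lay the $f$ functions in $\psi_UG$ end to end, and cut the result into pieces of relative lengths $z_w/\mu$, for $w\in\mathcal W_U$. Rescale each piece to $[0,1)$ and call it $P_w(G)$. Then $P_w(G)\in\mathcal E(cfz_w/\mu)$, and by (4),
$$X(G):=\sum_{w\in\mathcal W}w*P_w(G)\ \in\ \mathcal E(cf/\mu).\tag{5}$$
So $X(G)$ has $f/\mu$ bits per copy.

The rule $P_w$ only adds coordinates and changes the argument of a function. It does not depend on $c$, and it commutes with every linear map applied pointwise. In particular, $P_w$ and $X$ are defined when $G$ takes values in $(\mathcal B\otimes\mathcal A)^y$, for a commutative algebra $\mathcal B$ with unit. We take $\mathcal B=\mathbb F_2$ unless stated otherwise.

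**Lemma 1.** Let $w\in\mathcal W$, and let $\delta_1,\dots,\delta_n$ be derivations of $\mathcal B\otimes\mathcal A$. Suppose that $\delta_1\cdots\delta_n$ sends $w$ to $1$ and every other word of $\mathcal W$ to $0$. Then $P_w(G)$ is a linear function of $\delta_1G,\dots,\delta_nG$ and $\delta_nX(G)$.

*Proof.* For $E\subseteq[n]$, let $\delta_E$ be the product of the $\delta_j$ with $j\in E$, in increasing order. Repeated use of (2) gives
$$\delta_1\cdots\delta_nX(G)=P_w(G)+\sum_{v\in\mathcal W}\ \sum_{\emptyset\ne E\subseteq[n]}(\delta_{[n]\setminus E}\,v)*P_v(\delta_EG).$$
The left side is a linear function of $\delta_nX(G)$. Each $\delta_EG$ is a linear function of $\delta_{\max E}G$. ∎

### B. The First Scheme

Use the alphabet $[\Lambda]$, with every weight equal to $1/\ell$, and let $L\ge r$. Let $\mathcal W_U$ consist of the words of length at most $L$ whose set of letters is exactly $U$ and whose first letter occurs only once. A proper suffix of such a word has fewer than $r$ distinct letters. Hence no word of $\mathcal W$ is a suffix of another, and Lemma 1 applies to $w=\sigma_1\cdots\sigma_n$ with $\delta_j=\partial_{\sigma_j}$.

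To compute $\mu$, read a word from right to left. Its $r$ distinct letters first appear in one of $r!$ orders. Between the $j$-th new letter and the next stands an arbitrary string over $j$ letters. Thus, as $L\to\infty$,
$$\mu\to\frac{r!}{\ell^r}\prod_{j=1}^{r-1}\frac1{1-j/\ell}=\binom\ell r^{-1},\qquad Z\ge\sum_{j=0}^L\Big(\frac\Lambda\ell\Big)^j\to\infty.\tag{6}$$

The following step will use one copy of the library in the access caches.

**Lemma 2.** Consider an $r$-problem of load $\lambda$. There is a collection of copies of it, divided equally among the labels $s\in[\Lambda]$, and a linear encoding of these copies into an $r$-problem $(Y',\psi')$ of load
$$\lambda'=\Big(1-\frac\ell\Lambda+\frac{\ell}{\Lambda Z}\Big)\lambda+\frac{\ell}{\Lambda\mu},\tag{7}$$
with the following property. From $\psi'_UY'$ and the copies whose labels lie in $U$, receiver $U$ can compute what it wants from every copy.

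*Proof.* Take $cZ/\ell$ copies with label $s$, and regard them as $Y_s\in\mathcal E(c/\ell)^y$. Let $\mathcal E^+\subset\mathcal E(c)$ consist of the functions whose empty-word component is zero. It has dimension $c(Z-1)$. The map
$$\mathcal E^+\to\mathcal E(c/\ell)^\Lambda,\qquad g\mapsto(\partial_sg)_{s\in[\Lambda]},$$
is injective, since appending $s$ to $\partial_sg$ and summing over $s$ returns $g$. Fix a complement of its image. Working on each of the $y$ coordinates, write uniquely
$$Y_s=\partial_sG+C_s\qquad(s\in[\Lambda]),$$
where $G\in(\mathcal E^+)^y$ and each coordinate of $C=(C_s)_s$ lies in the complement. Put $Y'=(C,X(G))$. Its length is
$$y'=\big(\Lambda cZ/\ell-c(Z-1)\big)y+cZf/\mu .$$

Suppose first that receiver $U$ has all of $Y'$. For each $u\in U$ it computes $\partial_uG=Y_u-C_u$. Lemma 1 gives $P_w(G)$ for all $w\in\mathcal W_U$, and hence $\psi_UG$. The receiver then computes $\psi_UY_s=\partial_s\psi_UG+\psi_UC_s$ for every $s$.

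This decoder is linear. Its output, which has $f'=\Lambda cZf/\ell$ bits, is therefore a linear function of $Y'$ plus a linear function of $(Y_u)_{u\in U}$. Define $\psi'_U$ to be the first of these functions. The ratio $y'/f'$ equals (7). ∎

Start from the MAN problem with $\gamma=p$, and apply Lemma 2 in succession $t$ times. Let $\Omega_j$ index the copies used in the $j$-th application. The blocks of the library are indexed by $(\omega_1,\dots,\omega_t)\in\Omega_1\times\dots\times\Omega_t$.

*Placement Phase:* Complete the labels of $\omega_1,\dots,\omega_t$ to a set $S$ of exactly $t$ access caches, and store the block in these caches. To make the completion symmetric, repeat the whole construction once for each ordering of $[\Lambda]$, adding the first unused caches in that ordering. Then $S$ is uniform among the $t$-subsets, so each access cache holds $tN/\Lambda=M_a$ files.

User $U$ stores its MAN parts only for the blocks with $S\cap U=\emptyset$. These form a fraction $K_t/K$ of all blocks, so the private cache holds $pNK_t/K=M_p$ files.

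*Delivery Phase:* The server computes the MAN vector $Y^{(0)}_{\omega_1,\dots,\omega_t}$ of every block. For $j=1,\dots,t$, it encodes the vectors $Y^{(j-1)}_{\omega_j,\dots,\omega_t}$, $\omega_j\in\Omega_j$, into $Y^{(j)}_{\omega_{j+1},\dots,\omega_t}$ by Lemma 2. It broadcasts only $Y^{(t)}$.

*Decodability:* If the label of $\omega_j$ lies in $U$, then user $U$ can read every block with that index. It can therefore compute $Y^{(j-1)}_{\omega_j,\dots,\omega_t}$, which is the side information required by Lemma 2. Applying the lemma for $j=t,\dots,1$, the user obtains its MAN sums in every block. If $S\cap U=\emptyset$, it decodes them with its private cache. Otherwise it already has the block.

*Performance:* By (6) and (7), as $L\to\infty$ the final load tends to a value at most $\eta/p+(1-\eta)\binom\ell r$. At every level, the number of bits wanted by a receiver is $1-p$ times the corresponding file length. The rate is thus $1-p$ times the final load, which proves Theorem 2. ∎

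**Remark 1.** For integer $t_p$, the general placement of [8] has one equal-sized mini-subfile for each choice of a $t$-set $S$ and $t_p$ users disjoint from $S$. Our delivery also works on it. Start instead from the centralized scheme of [1], which stores each part at $t_p$ users and has load $K/(t_p+1)$. Replace those users that meet $S$, uniformly, by further users disjoint from $S$. No user loses information, and the result is the placement of [8] with its mini-subfiles subdivided. The limiting rate is at most $\eta K/t_p+\binom\ell r$. In case (a) of Corollary 1 we have $K\sim K_t$, so the choice of $\ell$ in Section VI-B attains (3) with this placement.

### C. The Second Scheme

Start from the MAN problem with $\gamma=M_p/N$, and put $k=\lfloor n\alpha\ell\rfloor\in[r]$. We first turn this $r$-problem into a $k$-problem.

Use the alphabet $[\Lambda]$, with weights $1/\ell$ and $L=r$. Let $\mathcal W_U$ consist of the orderings of $U$ that begin with $\min U$, so that $\mu=(r-1)!/\ell^r$. For $w=\sigma_1\cdots\sigma_r\in\mathcal W_U$, consider the derivation
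$$\Delta_w=[\cdots[[\partial_{\sigma_1},\partial_{\sigma_2}],\partial_{\sigma_3}],\dots,\partial_{\sigma_r}].$$
Each commutator puts the new letter on the left or on the right. Thus $\Delta_w$ is a sum of maps $\partial_v$ for orderings $v$ of $U$, and the only term in which $v$ begins with $\sigma_1$ is $v=w$. Lemma 1 therefore applies with the single derivation $\Delta_w$.

Put $H=(G,X(G))$. User $U$ needs only the values $\Delta_wH$ for $w\in\mathcal W_U$. These are determined by the values $\partial_vH$, where $v$ ranges over the orderings of the $k$-subsets of $U$. Accordingly, we define a $k$-problem with vector $H$, in which receiver $I$ wants $\partial_vH$ for all $k!$ orderings $v$ of $I$. From now on, $y$, $f$ and $\psi_I$ refer to this problem. By (4) and (5),
$$\frac fy=\frac{k!}{\ell^k},\qquad \frac{y}{B_0}\le\frac N{M_p}+\frac{\ell^r}{(r-1)!},\tag{8}$$
where $B_0$ is the number of bits per file in the blocks that make up $H$.

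We deliver this problem by a second use of the encoder, with a new alphabet and new $Z$ and $\mu$. The letters are now all subsets $J\subseteq[\Lambda]$, including $\emptyset$. Put $a=\alpha/(1-\alpha)$, fix a rational $\epsilon>0$, and set $z_J=\epsilon a^{|J|}$ and $L=n$. Let $\mathcal W_I$ consist of the $n^k$ words $J_1\cdots J_n$ whose letters are disjoint and have union $I$. Then
$$\mu=\epsilon^n(na)^k\ge\epsilon^n(n\alpha)^k.\tag{9}$$

*Placement Phase:* For each $S\subseteq[\Lambda]$, take $ca^{|S|}Z$ copies of the $k$-problem, and store their underlying blocks in the access caches of $S$. Each access cache holds a fraction $a/(1+a)=\alpha$ of the library. Each private cache holds its MAN parts of all blocks, which amount to $M_p$ files.

*Delivery Phase:* Regard the copies with label $S$ as $G_S\in\mathcal E(ca^{|S|})^y$, and put $F_S=(G_S,X(G_S))$. For every $T\subseteq[\Lambda]$, the server broadcasts
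$$\sum_{J\subseteq T}\partial_JF_{T\setminus J}.\tag{10}$$
Since $z_Ja^{|T\setminus J|}=\epsilon a^{|T|}$, all the summands lie in one space, whose dimension is $\epsilon$ times the length of $F_T$.

*Decodability:* Fix a user $U$ and a $k$-subset $I\subseteq U$. The user can compute $F_S$ whenever $S$ meets $I$. For the remaining labels, let
$$\mathcal B=\mathbb F_2[\beta_i:i\notin I]/(\beta_i^2:i\notin I),\qquad \beta_S=\prod_{i\in S}\beta_i .$$
For $J\subseteq I$, define
$$\widehat G=\sum_{S\cap I=\emptyset}\beta_SG_S,\qquad \widehat\partial_J=\sum_{S\cap I=\emptyset}\beta_S\,\partial_{J\cup S}.$$
Each $\widehat\partial_J$ is a derivation of $\mathcal B\otimes\mathcal A$. The coefficient of $\beta_S$ in $\widehat\partial_J(\widehat G,X(\widehat G))$ is
$$\sum_{S'\subseteq S}\partial_{J\cup S'}F_{S\setminus S'} .$$
This is the transmission (10) for $T=S\cup J$, with the terms whose labels meet $I$ removed. Hence the user knows $\widehat\partial_J\widehat G$ and $\widehat\partial_JX(\widehat G)$ for all $J\subseteq I$.

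Let $w=J_1\cdots J_n\in\mathcal W_I$ and $v=J'_1\cdots J'_n\in\mathcal W$. The element $\widehat\partial_{J_1}\cdots\widehat\partial_{J_n}v$ vanishes unless $J_j\subseteq J'_j$ for all $j$. In both words the sizes of the letters sum to $k$, so these inclusions force $v=w$. In that case the value is $1$.

By Lemma 1, the user obtains $\psi_I\widehat G$, and hence $\psi_IG_S$ for every $S$. Doing this for all $k$-subsets $I\subseteq U$, it recovers its MAN sums and then its file.

*Performance:* The broadcast has $\epsilon(y+f/\mu)$ bits per copy of the $k$-problem. By (8) and (9),
$$R^*_{UC}\le\Big(\epsilon+\frac{\epsilon^{1-n}k!}{(n\alpha\ell)^k}\Big)\Big(\frac N{M_p}+\frac{\ell^r}{(r-1)!}\Big).$$
For fixed $k$ and $n$, this extends by continuity to real $\epsilon,\ell>0$. Since $k=\lfloor n\alpha\ell\rfloor$,
$$\frac{k!}{(n\alpha\ell)^k}\le\frac{k!}{k^k}\le e\sqrt k\,e^{-k}\le e^2\sqrt r\,e^{-n\alpha\ell}.$$
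Choose $\epsilon=(e^2n\sqrt r)^{1/n}e^{-\alpha\ell}$. The first factor is then at most $\epsilon(1+1/n)\le e^{1/n}\epsilon$, which proves Theorem 3. ∎

## V. Numerical Comparison

Take $t=1$ and $t_p=2^r$, fix $r\ge2$, and let $\Lambda\to\infty$. We divide all rates by $K/t_p$. Theorem 1 with $\ell/\Lambda\to r^{1/r}/2$ and Theorem 2 with $\ell/\Lambda=(r+1)^{-1/r}/2$ give the limiting bounds
$$\frac r{r+1}\Big(1-\frac{r^{1/r}}2\Big)\qquad\text{and}\qquad1-\frac{r}{2(r+1)^{1+1/r}} .$$
The table shows these values, rounded outward.

| $r$ | Lower bound | Formula (3) | Upper bound |
|---|---|---|---|
| 10 | 0.336 | 0.5 | 0.643 |
| 30 | 0.425 | 0.5 | 0.569 |
| 100 | 0.471 | 0.5 | 0.528 |
| 1000 | 0.496 | 0.5 | 0.504 |

On the same scale, the private caches alone give $2^r/(2^r+1)$, and the upper bound of [8, Proposition 1] gives $2^r/(r+1)$. The lower bounds of [8, Proposition 1 and Theorem 1] tend to $0$.

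## VI. Optimality for Large Access Degree

We now prove Theorem 4 and Corollary 1. Comparing factors shows that, for real $r-1\le\ell\le\ell'$,
$$\binom\ell r\le\Big(\frac{\ell}{\ell'}\Big)^r\binom{\ell'}r.\tag{11}$$
Both hypotheses of Theorem 4 imply
$$\xi=o(r),\qquad(1+\xi)\alpha\to0.\tag{12}$$
Under (i), this follows from $\alpha\le x/\ell_0\le x/r$ and $x\le\xi$. Under (ii), we have $\ell_0/\Lambda\to0$ and
$$0\le x-\alpha\ell_0\le\xi-\alpha\ell_0=\frac{t\ell_0^2}{\Lambda(\Lambda-\ell_0)}\to0,\tag{13}$$
so (12) follows from $x=o(r)$ and $r\alpha\to0$. Choose $s\to\infty$ so slowly that $s(1+\xi)=o(r)$.

### A. The Lower Bound in Theorem 4

Let $\ell\le(1+\theta)\ell_0$ be a positive integer, where $\theta\ge0$ and $\theta\xi\to0$. Put $\theta'=(\theta+\alpha)/(1-\alpha)$. Then $\theta'\xi\to0$ by (12), and eventually
$$1-\frac\ell{\Lambda-t}\ \ge\ 1-\frac{(1+\theta')\ell_0}\Lambda=\Big(1-\frac{\ell_0}\Lambda\Big)\Big(1-\frac{\theta'\xi}t\Big)>0 .$$
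Thus $\ell<\Lambda-t$, and Bernoulli's inequality gives
$$\frac{\binom{\Lambda-t}\ell}{\binom\Lambda\ell}=\prod_{j=0}^{t-1}\Big(1-\frac\ell{\Lambda-j}\Big)\ge e^{-x}(1-\theta'\xi)=(1-o(1))e^{-x}.\tag{14}$$

Put $u=\ln(K/K_t)$. Taking $\ell=r$ and $\theta=0$ in (14) gives $u\le x+o(1)$. Under (ii), the union bound $K_t/K\ge1-r\alpha$ gives $u=o(1)$. Under either hypothesis, therefore, $u(1+\xi)=o(r)$.

Now take $\ell=\lceil\ell_0e^{(u+s)/r}\rceil$. Since $\ell_0\ge r$, we may use $\theta=O((u+s)/r)$, so (14) applies. By (11), $\binom\ell r\ge e^{u+s}/p=e^sK/t_p$. Theorem 1 yields
$$R^*_{UC}\ge(1-o(1))\frac{e^{-x}K_t}{t_p(1+e^{-s})}-1=(1-o(1))R_0-1 .$$

### B. The Upper Bound in Theorem 4

Under (i), apply Theorem 2 with $\ell=\max\{r-1,\ \ell_0e^{-(x+s)/r}\}$. Either $\binom\ell r=0$, or (11) gives $\binom\ell r\le e^{-x-s}/p=e^{-s}R_0$. Also $\ell_0-\ell\le\ell_0(x+s)/r$, so
$$\eta=e^{-x}\Big(1+\frac{\ell_0-\ell}{\Lambda-\ell_0}\Big)^t\le e^{-x}e^{\xi(x+s)/r}=(1+o(1))e^{-x}.$$
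Hence $R^*_{UC}\le(1+o(1))R_0$.

Under (ii), apply Theorem 3 with $\ell=(\ell_0-r+1)r^{-2/r}$ and $n=\lfloor r/(\alpha\ell)\rfloor$. We estimate its three factors.

- Since $\alpha\ell\le x=o(r/\ln r)$, eventually $1\le r/2\le n\alpha\ell\le r$, and $n/\ln r\to\infty$. Thus $(e^3n\sqrt r)^{1/n}\to1$.
- By (13), $\alpha\ell\ge\alpha\ell_0\big(1-\frac{2\ln r}{r}\big)-r\alpha=x-o(1)$.
- We have $N/M_p=K/t_p\sim1/p$ and $\ell^r/(r-1)!\le\binom{\ell_0}r/r=1/(rp)$.

Again $R^*_{UC}\le(1+o(1))R_0$. This completes the proof of Theorem 4. ∎

### C. Proof of Corollary 1

The memory assumption gives $r\alpha\to0$, and hence $K_t\sim K$. The $r$ ratios $(\ell_0-j)/(\Lambda-t-j)$, $0\le j<r$, are nonincreasing and have geometric mean $\rho$. Comparing $\rho$ with the first and the last of them gives
$$\rho(\Lambda-t)\le\ell_0\le\rho(\Lambda-t)+(1-\rho)r.\tag{15}$$

In case (a), $1/(1-\rho)\le1+r/\ln t_p=o(\Lambda)$, so (15) gives $\Lambda-\ell_0\sim(1-\rho)\Lambda$. It follows that $e^{-x}\sim(1-\rho)^t$, that $x=O(\ln r)$, and that $\xi=O(1+r/\ln t_p)$. Thus (i) holds.

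In case (b), (15) gives $\alpha\ell_0=t\rho+o(1)$ and $t(\ell_0/\Lambda)^2\le2t\rho^2+2t(r/\Lambda)^2\to0$. As in (13), $x=t\rho+o(1)$. Thus (ii) holds, and $e^{-x}\sim e^{-t\rho}\sim(1-\rho)^t$.

In both cases $R_0\sim(K/t_p)(1-\rho)^t$ and $x=o(r)$. To remove the additive term in Theorem 4, we show that $R_0\to\infty$. If $K/t_p\ge e^r$, then $R_0\ge e^{r-o(r)}$. Otherwise $t_p\ge Ke^{-r}\ge(\Lambda/(er))^r$, so $t\rho\le er\alpha\to0$ and $R_0\sim N/M_p\to\infty$. ∎

**Remark 2.** Formula (3) fails once $t\rho$ exceeds $r$ by a constant factor. Let $r\to\infty$, $r\alpha\to0$, $\rho\to0$ and $t\rho/r\to\tau\in(1,\infty)$. For $\ell=\lceil r/\alpha\rceil$, the product in (14) and Stirling's formula give
$$\frac{\binom{\Lambda-t}\ell}{\binom\Lambda\ell}=e^{-r+o(r)},\qquad\binom\ell r=\Big(\frac e\alpha\Big)^re^{o(r)},\qquad\frac K{t_p}=\Big(\frac{e\tau}\alpha\Big)^re^{o(r)} .$$
Theorem 1 then gives $R^*_{UC}\ge\alpha^{-r}e^{-o(r)}$. The right side of (3) is $(\tau e^{1-\tau})^r\alpha^{-r}e^{o(r)}$, which is exponentially smaller. So the range of $t\rho$ in case (b) is best possible up to a logarithmic factor.

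## VII. Conclusions

We determined the optimal uncoded-placement rate of the CMAP network, including its leading constant, in the two regimes of Corollary 1. There the access caches reduce the rate of the private caches by the factor $(1-t_p^{-1/r})^t$, and no uncoded placement or delivery does asymptotically better.

The bounds are not shown to meet for bounded $r$, or for $t_p$ polynomial in $r$, which includes the case $t_p=1$ of [8]. The lower bound does not cover coded placement. The schemes need very large files, and the smallest file size that attains (3) remains open.
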